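\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Nearly Tight Bounds for Order Statistics in Time Decay Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under polynomial time decay, a stream item of age $t$ has weight $t^{-s}$. Braverman, Lang, Ullah and Zhou adapt coresets to this model at a space overhead of $O(\epsilon^{-1}s\log n)$. Their theorem concerns weighted sums, but their algorithm also handles non-additive objectives, and we determine how far it can be improved there. For one artificial objective we show that its overhead in stored points is optimal.

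Our main result concerns $(1+\epsilon)$-approximating the $z$-th largest decayed value. Here the optimal overhead, relative to the usual insertion-only histogram, is $(s/\epsilon)^{1/2+o(1)}\log n$. Suppose that $\epsilon\le1$, that $\epsilon/s$ is small, that the values have aspect ratio $\Delta\ge2^s$, and that $n\ge(\epsilon^{-1}\log\Delta)^8$. Then every randomized algorithm needs $\Omega(\sqrt{s}\,\epsilon^{-3/2}\log\Delta\log^2n)$ bits. A deterministic algorithm, with unrestricted running time, matches this up to a factor $(s/\epsilon)^{o(1)}$. It rests on a new coreset of size $\delta^{-3/2-o(1)}$ for counting points in halfplanes whose boundary may move by $\delta$.
\end{abstract}

\section{Introduction}
A streaming algorithm reads its input once and answers queries from a memory much smaller than the input. Often this memory holds a \emph{coreset}, a small set that can stand in for the data. Coresets of different parts of a stream can be combined and compressed again, which is the merge-and-reduce method \cite{BS80}.

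In the \emph{polynomial decay} model \cite{CS03}, an item of age $t$ has weight $t^{-s}$, so the relative weights of past items keep changing. Braverman, Lang, Ullah and Zhou \cite{BLUZ19} extended merge-and-reduce to this model. They divide the stream into $O(\epsilon^{-1}s\log n)$ blocks, within each of which the weights agree up to a factor $1+\epsilon$, and they keep one coreset per block. We ask how much of this overhead is necessary.

\subsection{Motivation}
The theorem of \cite{BLUZ19} is stated for costs that are weighted sums. For sums there is another route: approximate $t^{-s}$ by a short positive combination of exponentials \cite{BM10}, treat each exponential separately, and add the results. The advantage of block merging is that it never uses additivity. It needs only that summaries can be combined and that a small change in the weights has a small effect on the answer.

It therefore covers robust objectives such as weighted center problems with outliers, in which the sum of the weighted costs is replaced by one of their order statistics. The simplest case has a single query. Each item is then a number $v_t$, its \emph{score} at time $T$ is $v_t(T-t+1)^{-s}$, and we want the $z$-th largest score. We call this \emph{decayed selection}.

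Without decay, a histogram with geometrically growing buckets solves the problem with $O(\epsilon^{-1}\log\Delta)$ counters \cite{MRL19}. Block merging raises the dependence on the accuracy to $\epsilon^{-2}$. We show that the correct exponent is $3/2$. To our knowledge, this is the first proof that polynomial decay can force an overhead polynomial in $1/\epsilon$. Our lower bounds are for non-additive objectives, and we make no such claim about sums.

\paragraph{Organization.} Section~\ref{sec:results} states the results and explains the ideas. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} gives definitions. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} gives the streaming algorithm, and Section~\ref{sec:plane} constructs the planar coreset that it uses.

\section{Our Contributions}\label{sec:results}
Values lie in $\{0\}\cup[1,\Delta]$ and logarithms are binary. We write
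\[
\eta=\epsilon/s,\qquad H=(\log\Delta)/s .
\]
Throughout, we assume $0<\epsilon\le1$, $H\ge1$ and $\eta\le\eta_0$, where $\eta_0$ is a small absolute constant.

\subsection{Lower bounds}
\begin{theorem}\label{thm:lower}
Let $n\ge(H/\eta)^8$ and $z=\lfloor\sqrt n/4\rfloor$. Suppose that a one-pass algorithm, at each fixed time $T\le n$, returns a $(1+\epsilon)$-approximation to the $z$-th largest score with probability at least $2/3$. Then the number of bits it uses is
\[
\Omega(\eta^{-3/2}H\log^2n)=\Omega(\sqrt s\,\epsilon^{-3/2}\log\Delta\,\log^2n).
\]
\end{theorem}

If we may choose the objective, block merging cannot be improved at all. The terms in the next statement are defined in Definition~\ref{def:stable}.

\begin{theorem}\label{thm:general}
Let $n\ge\eta^{-8}$. There is a stable objective, depending on $n$, $\epsilon$ and $s$, that has composable coresets of some size $F$ and satisfies the following. Suppose that an algorithm, at each fixed time $T\le n$ and with probability at least $2/3$, outputs a reweighted subset of its stored input points that preserves all decayed costs within a factor $1+\epsilon$. Then it stores $\Omega(\epsilon^{-1}s\log n\cdot F)$ points.
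\end{theorem}

\paragraph{Approach.} Plot item $t$ at $(t,v_t^{1/s})$. The items whose score exceeds a threshold at a given future time form a halfplane, and the approximation blurs its boundary by about $\eta$. We place items on an $m\times m$ grid with $m\approx\eta^{-3/4}$. A line whose slope has denominator at most about $\eta^{-1/4}$ can pass between the grid points with room to spare, so the count above it is exact. There are just enough such slopes for these counts to determine all $m^2\approx\eta^{-3/2}$ multiplicities.

\subsection{Upper bounds}
\begin{theorem}\label{thm:upper}
For every $\gamma>0$, there is a deterministic one-pass algorithm that uses $O_\gamma(\eta^{-3/2-\gamma}H\log^2n)$ bits and returns a $(1+\epsilon)$-approximation to the $z$-th largest score, for all ranks $z$ and all times $T\le n$.
\end{theorem}

This is a space bound: the algorithm uses an exhaustive search whose time is exponential in a power of $1/\eta$. Theorems~\ref{thm:lower} and~\ref{thm:upper} have the same dependence on $n$ and $\Delta$; see Table~\ref{tab}.

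\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Model & Bits & Source\\
\hline\hline
No decay & $O(\epsilon^{-1}\log\Delta\log n)$ & \cite{MRL19}\\
\hline
Polynomial decay & $O(s\,\epsilon^{-2}\log\Delta\log^2n)$ & \cite{BLUZ19} applied to \cite{MRL19}\\
\hline
Polynomial decay & $O_\gamma((s/\epsilon)^{\gamma}\sqrt s\,\epsilon^{-3/2}\log\Delta\log^2n)$ & Theorem~\ref{thm:upper}\\
\hline
Polynomial decay & $\Omega(\sqrt s\,\epsilon^{-3/2}\log\Delta\log^2n)$ & Theorem~\ref{thm:lower}\\
\hline
\end{tabular}
\caption{Space for selection, in the parameter range of Theorem~\ref{thm:lower}.}\label{tab}
\end{table}

The main ingredient is geometric. Call two finite planar multisets \emph{$\delta$-close} if they have the same size and, for every $a\in[0,1]$, their sorted lists of values $y-ax$ differ by at most $\delta$ in each entry.

\begin{theorem}\label{thm:plane}
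Let $\gamma>0$ and $0<\delta<1$. Every multiset of at most $\delta^{-2}$ points in $[0,1)^2$ is $\delta$-close to a multiset supported on $O_\gamma(\delta^{-3/2-\gamma})$ of its points. For some such multisets, every $\delta$-close multiset in $[0,1)^2$ has $\Omega(\delta^{-3/2})$ distinct points.
\end{theorem}

\paragraph{Approach.} We repeatedly delete some points and double others. The error that we can afford in a halfplane count is the number of points within distance $\delta$ of its boundary. This number may be zero, so additive discrepancy bounds do not suffice. We construct a linear space of dimension $\delta^{-3/2-o(1)}$ that approximates every smoothed halfplane to within its own error allowance. An incidence theorem of Cohen, Pohoata and Zakharov shows that the construction could fail only at lines with many nearby points, and those lines have a large allowance. Partial coloring then gives a reweighting almost orthogonal to this space.

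\section{Related Work}\label{sec:related}
Cohen and Strauss \cite{CS03} studied decayed sums, and merged intervals of nearly equal weight. Kopelowitz and Porat \cite{KP05} obtained the optimal dependence on $n$ for polynomially decayed sums. The coreset framework is due to \cite{BLUZ19}, and Nagawanshi et al.\ \cite{NPWWZ26} recently studied decayed moments with predictions. In the decayed quantile problem of Cormode, Korn and Tirthapura \cite{CKT08}, decay acts on multiplicities and the error is in the rank. In ours, decay acts on values and the rank is exact, as it is in \cite{MRL19}.

Counting with a blurred boundary is the absolute error model of da Fonseca and Mount \cite{FM10}, whose planar halfspace structure has size $O(\delta^{-2})$ and answers queries quickly. The robust kernels of Agarwal, Har-Peled and Yu \cite{AHY08} preserve the $z$ most extreme projections of a planar set with $O(z/\sqrt\delta)$ points. We know of no earlier summary for all ranks with an exponent below $2$.

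Cohen, Pohoata and Zakharov \cite{CPZ} proved that at most $\delta^{-3/2-o(1)}$ points of the unit square can each lie on a line that stays $\delta$ away from all the others. Pohoata \cite{Poh26} showed that this exponent is sharp. A $\delta$-close reweighting must retain each such point whose line has slope in $[0,1]$, so Theorem~\ref{thm:plane} can be seen as a counting version of their bound. We use their main incidence theorem and their device of rescaling a densest rectangle. We also use the high-low method, which goes back to Roth and to Guth, Solomon and Wang (see \cite{CPZ}), and Beck's partial coloring method \cite{Beck81}. The uniqueness criterion in our lower bound is due to Katz \cite{Katz78}, and its algebraic proof follows \cite{HT01}.

\section{Preliminaries}\label{sec:prelim}
The parameters $n,s,\epsilon,\Delta$ are known in advance. Space is the number of bits retained between updates, and an arriving value may be read to any precision. Let $\sel_z(T)$ be the $z$-th largest score at time $T$, or $0$ if $z>T$. A $(1+\epsilon)$-approximation lies between $\sel_z(T)/(1+\epsilon)$ and $(1+\epsilon)\sel_z(T)$. The \emph{root score} of an item is the $s$-th root of its score, namely $v_t^{1/s}/(T-t+1)$.

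\begin{example}[$1$-center with outliers]
Regard the values as points on the real line with decayed weights. Then $\sel_z(T)$ is the largest weighted distance to the center $0$ after $z-1$ outliers are discarded. Theorem~\ref{thm:lower} thus applies to every summary that evaluates this cost at a given center.
\end{example}

\begin{definition}\label{def:stable}
An objective assigns a cost to each weighted multiset and each query. It is \emph{stable} if multiplying each weight by its own factor in $[1,\lambda]$ changes every cost by a factor of at most $\lambda$. It has \emph{composable coresets of size $F$} if every weighted multiset has a subset of at most $F$ points, with unchanged weights, that can replace it without changing any cost. This must remain true after rescaling all of its weights by a common factor and taking the union with any other weighted multiset.
\end{definition}

For such an objective, keeping one coreset for each block of \cite{BLUZ19} preserves all decayed costs within a factor $1+\epsilon$ and stores $O(\epsilon^{-1}s\log n\cdot F)$ points.

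A \emph{line} is a function $\ell(x)=ax+b$. For $p=(x,y)$, let $d(p,\ell)=y-\ell(x)$, and let $N_P(\ell)$ count the points of $P$ with $d(p,\ell)\ge0$. The following facts are immediate from the definition of closeness.

\begin{proposition}[Merge-and-reduce]\label{prop:close}
The multisets $P$ and $P'$ are $\delta$-close if and only if $N_P(\ell+\delta)\le N_{P'}(\ell)$ and $N_{P'}(\ell+\delta)\le N_P(\ell)$ for all lines of slope in $[0,1]$. Closeness is preserved under multiset unions, and the errors of successive replacements add. Rounding both coordinates down to multiples of $\delta$ gives a $\delta$-close multiset.
\end{proposition}

\section{Lower bounds}\label{sec:lower}
Let $n_0=\lfloor n/2\rfloor$. A \emph{time scale} is a power of $16$ in $[\sqrt n,n/8]$. The hypotheses force $n$ to be large, so there are $J=\Theta(\log n)$ time scales.

\subsection{Construction}
Let $Q=\lfloor\eta^{-1/4}/10\rfloor$. Consider the reduced fractions $g/q\in[1/3,2/3]$ with $q\le Q$, and let $m$ be the sum of their denominators. There are $\Theta(Q^2)$ such fractions, and at most $q$ have denominator $q$. Hence $m\le Q^3$ and $m=\Theta(\eta^{-3/4})$.

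The \emph{grid} consists of the points $(i,j)/(32m)$ with $0\le i,j<m$. For each of the fractions, we take the \emph{test lines}
\[
\ell(x)=\frac gq\,x+\frac{k+1/2}{32mq},\qquad k\in\mathbb Z,\quad -qm\le k<qm .
\]
There are $2m^2$ test lines in all, and their intercepts lie in $[-1/32,1/32]$.

\begin{lemma}\label{lem:katz}
Every grid point $p$ and test line $\ell$ satisfy $|d(p,\ell)|\ge100\eta$. A multiset $P$ on the grid is determined by the differences $N_P(\ell)-N_P(\ell')$ between test lines.
\end{lemma}
\begin{proof}
We have $d(p,\ell)=(qj-gi-k-\frac12)/(32mq)$, whose absolute value is at least $1/(64Q^4)\ge100\eta$.

Differences between consecutive values of $k$ give the total multiplicity on each lattice line $qj-gi=k$. Suppose that two multisets have the same totals. Let $c_{ij}$ be the difference of their multiplicities, and put $f=\sum c_{ij}X^iY^j$. The terms on one lattice line form a monomial times a polynomial in $X^qY^g$ that vanishes at $1$. Thus $X^qY^g-1$ divides $f$. These binomials are pairwise coprime, because any two have only finitely many common zeros. Their product has degree $m$ in $X$, whereas $f$ has degree less than $m$. So $f=0$.
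\end{proof}

A \emph{patch} is a pair $(L,U)$, where $L$ is a time scale and $U$ is a power of $16$ with $1\le U\le\Delta^{1/s}/2$. There are $\Theta(H)$, and at most $H$, choices of $U$. Put $B=\lfloor n^{1/8}\rfloor$.

For each patch and each grid point $(x,y)$, choose a multiplicity independently and uniformly from $\{0,\dots,B-1\}$. Insert that many items of value $(U(1+y))^s$, at positions whose ages at time $n_0$ lie in the window
\[
[L(1+x),\,L(1+x+\eta)] .
\]
All other values among the first $n_0$ are zero. Windows for distinct $(L,x)$ are disjoint. Each has at least $n^{3/8}-1$ positions and receives at most $HmB\le n^{1/4}$ items, so the items fit. The number of nonzero items is at most $JHm^2B\le n^{5/16}\log n<z$.

\subsection{Analysis}
\begin{lemma}\label{lem:query}
For each patch and test line $\ell$ there is an integer $Y_\ell\in[0,z)$, determined by the first $n_0$ items, with two properties.
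\begin{enumerate}
\item If $P$ is the multiset of that patch, then $Y_\ell-N_P(\ell)$ does not depend on $\ell$.
\item For each $e\in\{1,\dots,z\}$ there is a continuation of the stream, depending only on the patch, $\ell$ and $e$, after which a $(1+\epsilon)$-approximation to $\sel_z$ decides whether $Y_\ell\ge e$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the patch be $(L,U)$ and let $\ell(x)=ax+b$. Set
\[
\theta=aU/L,\qquad \tau^*=L(1+b-a)/a,\qquad \tau=\lceil\tau^*\rceil .
\]
Then $z\le\tau\le3L$. Append $z-e$ items of value $\Delta$, followed by zeros up to time $n_0+\tau\le n$. Each new nonzero item has root score at least $2U/\tau\ge2\theta$.

Consider an old item at grid point $(x,y)$ of patch $(L',U')$. Its final age is $L'(1+x)+\tau^*$, up to a factor $1+2\eta$. Up to the same factor, its root score divided by $\theta$ is
\begin{equation}\label{eq:ratio}
\frac{(U'/U)(1+y)}{D},\qquad\text{where } D=a(L'/L)(1+x)+1+b-a .
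\end{equation}
If $L'=L$, then $D=1+\ell(x)\in[0.9,1.1]$. For $U'=U$, Lemma~\ref{lem:katz} shows that \eqref{eq:ratio} differs from $1$ by at least $50\eta$, and exceeds $1$ exactly when $(x,y)$ is above $\ell$. For $U'>U$ it exceeds $4/3$, and for $U'<U$ it is below $3/4$.

If $L'<L$, then $D\in[1/4,3/4]$. If $L'>L$, then $DL/L'\in[1/4,3/4]$. In both cases \eqref{eq:ratio} equals $16^k(1+y)/D'$, where $D'\in[1/4,3/4]$ and the integer $k$ depends only on the two patches. This is at least $4/3$ for $k\ge0$ and below $3/4$ for $k<0$.

So every other patch lies entirely on one side of $\theta$, and the side does not depend on $\ell$. Let $Y_\ell$ count the old items with root score above $\theta$. The first property follows. Moreover, $\sel_z>\theta^s$ if and only if $Y_\ell\ge e$. No root score is within a factor $\exp(2\eta)$ of $\theta$, so no score is within a factor $\exp(2\epsilon)$ of $\theta^s$. This gives the second property.
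\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run a constant number of copies and take the median, so that the error probability is small enough to have binary entropy at most $1/40$.

Let $E=\Theta(JHm^2)$ be the number of random multiplicities. Over all patches there are $2E$ integers $Y_\ell$. By Lemmas~\ref{lem:katz} and~\ref{lem:query}, they determine all the multiplicities. Their joint entropy is therefore $E\log B\ge(E\log n)/9$.

Write each integer with $\lceil\log z\rceil\le\log n$ bits, most significant first. Given the preceding bits, the next bit is decided by one comparison $Y_\ell\ge e$, which is trivial if $e>z$. By Lemma~\ref{lem:query}, the comparison can be made by continuing the algorithm from its state at time $n_0$. Fano's inequality and the chain rule now bound the entropy of the integers, given this state and the algorithm's random bits, by $(2E\log n)/40$. The random bits are independent of the input, so the state has $\Omega(E\log n)=\Omega(\eta^{-3/2}H\log^2n)$ bits.
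\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:plane}]
We may assume that $\delta$ is small. Build the grid with $\eta=\delta$, and allow all multiplicities below $\lfloor\delta^{-1/2}\rfloor$. This gives $2^{\Omega(m^2\log(1/\delta))}$ multisets of size at most $\delta^{-2}$. By Lemma~\ref{lem:katz}, any $\delta$-close multiset determines the original, even after rounding to multiples of $\delta$. A rounded multiset with $k$ distinct points is described by $O(k\log(1/\delta))$ bits. Hence some input requires $k=\Omega(m^2)=\Omega(\delta^{-3/2})$.
\end{proof}

\subsection{General objectives}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $M=\lfloor1/\eta\rfloor$, and for each time scale $L$ let $G_L=\{L+i\lfloor\eta L\rfloor:0\le i<M\}$. A point is a triple $p=(A_p,\tau_p,j_p)$, where $A_p$ and $\tau_p$ lie in the same $G_L$ and $1\le j_p\le J$. There are $M^2J^2$ points. There is also a blank symbol, which the objective ignores. For a multiset $P$ with positive weights $w$ and for $\tau\in\bigcup_LG_L$, put
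\[
\sigma_\tau=\frac{\max_{p\in P}w(p)(A_p+\tau)^s}{\min_{p\in P}w(p)(A_p+\tau)^s},
\]
with $\sigma_\tau=1$ if $P$ is empty. Each $\tau$ is a query, with cost $\sigma_\tau$. Each point $p$ is also a query. Its cost is $\max(\sigma_{\tau_p},e^{5\epsilon})$ if $p\in P$, and $\sigma_{\tau_p}$ otherwise. This objective is stable.

To form a coreset, keep a maximizer and a minimizer for each $\tau$. Also keep one copy of each \emph{active} point, meaning each $p\in P$ with $\sigma_{\tau_p}<e^{5\epsilon}$. Rescaling preserves $\sigma_\tau$ and unions cannot decrease it, so this coreset is composable.

Suppose that $A<A'$ and $\tau<\tau'$ occur as coordinates of active points. Then
\[
1+\frac{(A'-A)(\tau'-\tau)}{(A+\tau)(A'+\tau')}
=\frac{(A+\tau')(A'+\tau)}{(A+\tau)(A'+\tau')}
\le(\sigma_\tau\sigma_{\tau'})^{1/s}\le e^{10\eta}.
\]
Two active points from different time scales would make the left side exceed $3/2$, so all active points share a scale. If they use $k_1$ values of $A$ and $k_2$ values of $\tau$, the inequality gives $(k_1-1)(k_2-1)=O(M)$. Since $k_1,k_2\le M$, we get $k_1k_2=O(M)$. Thus $F=O(MJ)$.

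Now insert every point $p$ once, with age in $[A_p,A_p+MJ)$ at time $n_0$, and leave all other positions blank. This is possible because $MJ\le\lfloor\eta\sqrt n\rfloor$. At time $n_0+\tau$ we have $\sigma_\tau\le e^\epsilon$. A correct output therefore has $\sigma_\tau\le e^{2\epsilon}$. If it omitted a point $p$ with $\tau_p=\tau$, it would answer the query $p$ with at most $e^{2\epsilon}$, while the true cost is $e^{5\epsilon}$. So each point is stored at time $n_0$ with probability at least $2/3$. The expected number stored is $\Omega(M^2J^2)=\Omega(\eta^{-1}\log n\cdot F)$.
\end{proof}

\section{Decayed selection}\label{sec:upper}
We now derive Theorem~\ref{thm:upper} from Theorem~\ref{thm:plane}.

\paragraph{Notation.} Let $\delta$ be the largest power of two that is at most $\eta/4$, and let $\Lambda=\log(1/\delta)$. A \emph{block} is a time interval $(t_0,t_0+L]$, where $L\ge1/\delta$ is a power of two dividing $t_0$. The \emph{class} of a nonzero value $v$ is the power of two $U$ with $U\le v^{1/s}<2U$. There are $O(H)$ classes. Within a block and a class, item $t$ is represented by the point
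\[
(x,y)=\big((t_0+L-t)/L,\ v_t^{1/s}/U-1\big)\in[0,1)^2 .
\]
After we round down to multiples of $\delta$, the points arrive in $1/\delta$ consecutive \emph{columns}.

\subsection{Algorithm}
Algorithm~\ref{alg} processes each block length separately, so errors do not accumulate over the $\log n$ lengths. It also splits the counts into binary digits, so Theorem~\ref{thm:plane} is applied only to multisets of size at most $\delta^{-2}$.

\begin{algorithm}[ht]
\caption{Selection under polynomial decay}\label{alg}
\begin{algorithmic}[1]
\STATE Keep the last $3/\delta$ items, storing each nonzero value by its class and rounded $y$-coordinate.
\FOR{each block length $L\le n$ and each class $U$, in parallel}
\STATE Count exactly the items at the $1/\delta$ points of the current column.
\STATE When the column ends, form for each $j\le\log n$ the set of points whose count has bit $j$ set.
\STATE Make this set the next leaf of the block's $j$-th binary merge-and-reduce tree. Whenever two siblings are complete, replace them by a small multiset $(\delta/\Lambda)$-close to their union.
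\STATE Retain the roots of the trees of the last five completed blocks.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the reduction step, let $\delta'$ be the largest power of two that is at most $\delta/(2\Lambda)$. Enumerate the multisets with the support size given by Theorem~\ref{thm:plane} at accuracy $\delta'$. Accept the first whose sorted lists are within $\delta'$ of those of the union for every slope in $\delta'\mathbb Z\cap[0,1]$. The theorem guarantees that one exists, and any accepted multiset is $2\delta'$-close. The search needs to hold only one candidate at a time.

At time $T$, put $\tau=(T+1-t_0-L)/L$ for each block, and call the block \emph{ripe} if $\tau\ge2$. For each maximal ripe block and each class, take the union over $j$ of $2^j$ copies of the $j$-th root. Give each resulting point $(x,y)$ the root score
\begin{equation}\label{eq:score}
\frac UL\cdot\frac{1+y}{x+\tau}.
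\end{equation}
Add the rounded items that lie in no ripe block, and report the $z$-th largest score, or $0$ if there are fewer than $z$.

\subsection{Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The maximal ripe blocks are disjoint, and every item outside them has age less than $3/\delta$. The dyadic parent of a maximal ripe block is not ripe, so the block has $\tau<5$. All the data needed for the query has therefore been retained.

Fix a maximal ripe block and a class. Let $P$ be the true multiset and $P'$ the reconstructed one. Each tree has depth $\Lambda$, so Proposition~\ref{prop:close} shows that $P$ and $P'$ are $2\delta$-close. For points of $P$, formula \eqref{eq:score} is the true root score.

The value \eqref{eq:score} is at least $\theta>0$ exactly when $y\ge\ell(x)$, where $\ell(x)=a(x+\tau)-1$ and $a=\theta L/U$. If $a>1$, no point qualifies. Otherwise $N_{P'}(\ell)\le N_P(\ell-2\delta)$, and every point counted on the right has root score at least $\theta/(1+2\delta)$. The same holds with $P$ and $P'$ exchanged. Sum these inequalities over all blocks and classes, together with the corresponding ones for the recent items. It follows that every order statistic of the root scores is preserved within a factor $1+2\delta$. For the scores, the factor is $(1+2\delta)^s\le e^{\epsilon/2}\le1+\epsilon$.

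There are $O(\log n)$ lengths, $O(H)$ classes and $O(\log n)$ digits. Apply Theorem~\ref{thm:plane} with $\gamma/2$. Each combination then holds $O(\Lambda)$ multisets of $O_\gamma((\Lambda/\delta)^{3/2+\gamma/2})$ distinct points, at $O(\Lambda)$ bits per point. The total is $O_\gamma(\eta^{-3/2-\gamma}H\log^2n)$ bits. This also covers the column counters, the recent items and the clock.
\end{proof}

\paragraph{Applications.} Since all ranks are preserved, the same summary handles every nondecreasing loss $g$ with $g(0)=0$, even one chosen at query time. If the true scores are $\xi_t$, it returns a value between $\sum_tg(\xi_t/(1+\epsilon))$ and $\sum_tg((1+\epsilon)\xi_t)$. It also $(1+\epsilon)$-approximates every trimmed sum and every symmetric norm of the scores.

\section{Planar coresets}\label{sec:plane}
It remains to prove the upper bound in Theorem~\ref{thm:plane}.

\paragraph{Notation.} The notation in this section is independent of the streaming parameters. Fix $0<\gamma<1/100$ and put $\alpha=3/2+\gamma$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $\gamma$. Let $\delta$ be a power of two that is sufficiently small in terms of $\gamma$, and let $\Lambda=\log(1/\delta)$.

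Let $P$ consist of at most $\delta^{-2}$ points of $[0,1)^2$, with repeated points treated as distinct. Let $\cL$ be the set of $O(\delta^{-2})$ lines with slope in $\delta\mathbb Z\cap[0,1]$ and intercept in $\delta\mathbb Z\cap[-2,2]$. For a power of two $w\in[\delta,1]$, a \emph{$w$-pair} is a pair $(p,\ell)\in P\times\cL$ with $|d(p,\ell)|\le w$. Let $K_\ell$ be the number of $\delta$-pairs containing $\ell$.

A \emph{tile} is given by a dyadic interval $I=[x_0,x_1)\subseteq[0,1)$, a power of two $r\in[\delta,|I|]$ called its \emph{height}, and integers $k_0,k_1$. Its lines are the $\ell\in\cL$ with $\lfloor\ell(x_i)/r\rfloor=k_i$ for $i=0,1$. Any two of them differ by at most $r$ on $I$. The tile \emph{covers} $(p,\ell)$ if the $x$-coordinate of $p$ lies in $I$ and $\ell$ is one of its lines. Each pair is covered by $O(\Lambda^2)$ tiles, and $O(1)$ tiles of height $1$ cover all pairs.

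\subsection{Incidence estimates}
A triple $\omega=(x,y,a)\in[-1,1]^3$ represents the point $p_\omega=(x,y)$ together with the line $\ell_\omega$ of slope $a$ through it. For $0<u,v\le1$, the \emph{$(u,v)$-box} centered at $\omega$ is
\[
\{(x+\xi_1,\ y+a\xi_1+\xi_2,\ a+\xi_3):\ |\xi_1|\le u,\ |\xi_2|\le uv,\ |\xi_3|\le v\}.
\]
The following is the only deep result that we quote. It is the case of equal exponents in the cited theorem, whose smoothed incidence count is at most the count used here.

\begin{theorem}[{\cite[Theorem 1.9]{CPZ}}]\label{thm:cpz}
For $\alpha\in(3/2,2]$ and $\beta>0$, there is $\kappa>0$ such that the following holds for all sufficiently small $\rho$. Let $Y\subset[-1,1]^3$ be $\rho$-separated. Suppose that every $(u,v)$-box with $uv\ge\rho$ contains at most $\rho^{-\kappa}(uv)^\alpha|Y|$ elements of $Y$. Then for at least $\rho^{1+\beta}|Y|^2$ pairs $(\omega,\omega')\in Y^2$, the Euclidean distance from $p_\omega$ to $\ell_{\omega'}$ is at most $\rho$.
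\end{theorem}

Fix the $\kappa$ that corresponds to $\beta=\gamma/2$. We first remove the separation hypothesis.

\begin{lemma}\label{lem:measure}
Let $\rho$ be a sufficiently small power of two. Let $\pi$ be a probability measure on $[-1,1]^3$ that gives mass at most $\rho^{-\kappa/2}(uv)^\alpha$ to every $(u,v)$-box with $uv\ge\rho$. Then independent $\omega,\omega'\sim\pi$ satisfy $|d(p_\omega,\ell_{\omega'})|\le5\rho$ with probability at least $\rho^{1+\gamma}$.
\end{lemma}
\begin{proof}
Partition $[-1,1]^3$ into cubes of side $\rho$, and discard those of mass below $\rho^3/16$. Among the rest there is a family whose masses agree within a factor $2$ and sum to $\gtrsim1/\log(1/\rho)$. Its set $Y$ of centers is $\rho$-separated.

A cube whose center lies in a $(u,v)$-box with $uv\ge\rho$ lies in the box obtained by doubling all three bounds. The part of this doubled box in $[-1,1]^3$ is covered by $O(1)$ $(u,v)$-boxes. Hence $Y$ satisfies the hypothesis of Theorem~\ref{thm:cpz}. For each pair counted there, $|d|\le\sqrt2\rho$, and moving both triples within their cubes changes $d$ by at most $3\rho$. The probability is therefore $\gtrsim\rho^{1+\gamma/2}/\log^2(1/\rho)$, which suffices.
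\end{proof}

The next lemma is a form of the high-low inequality \cite[Theorem 1.7]{CPZ}. We include a proof for vertical distances and general kernels.

\begin{lemma}\label{lem:highlow}
Let $\psi$ be a fixed smooth function supported in $[-1,1]$ with $\int\psi=0$, and let $0<t\le1$. Let $\mu$ be a measure on $[0,1]\times\R$, and let $\nu$ be a measure on lines of slope in $[-1,1]$, identified with their coefficients $(a,b)$. Suppose that each has total mass at most $1$ and gives mass at most $m$ to every axis-parallel square of side $t$. Then
\[
\Big|\frac1t\iint\psi\big(d(p,\ell)/t\big)\dd\mu\dd\nu\Big|\lesssim m\,t^{-3/2}.
\]
\end{lemma}
\begin{proof}
Put $F(p)=\int\psi(d(p,\ell)/t)\dd\nu$. For $i,j\in\{0,1\}$, let
\[
F_{ij}=t^{i+j}\partial_x^i\partial_y^jF=\int(-a)^ig\big(d(p,\ell)/t\big)\dd\nu,\qquad g=\psi^{(i+j)} .
\]
On a square $S$ of side $t$, the fundamental theorem of calculus in each variable gives $\sup_SF^2\lesssim t^{-2}\sum_{i,j}\int_SF_{ij}^2$. Fix a smooth $\zeta\ge0$ that equals $1$ on $[0,2]$ and is supported in $[-3,3]$. Summing over a grid of squares, we get
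\[
\int F^2\dd\mu\lesssim mt^{-2}\sum_{i,j}\iint\zeta(x)F_{ij}^2\dd x\dd y .
\]
Expand $F_{ij}^2$ and integrate in $y$. A pair of lines $\ell,\ell'$ contributes at most
\[
t\,\Big|\int\zeta(x)\,G\big((\ell(x)-\ell'(x))/t\big)\dd x\Big|,\qquad G(\xi)=\int g(y)g(y+\xi)\dd y .
\]
Since $\int g=0$, the function $g$ has a compactly supported antiderivative. So $G$ is the second derivative of a compactly supported smooth function. Two integrations by parts, followed by a change of variable, bound the contribution by $O\big(t(1+|a-a'|/t)^{-3}\big)$.

The contribution vanishes unless $|b-b'|\le3|a-a'|+2t$. For fixed $\ell$, the lines satisfying this and $|a-a'|\le2^kt$ have mass $O(4^km)$. Thus $\iint\zeta F_{ij}^2\lesssim tm\sum_{k\ge0}4^k8^{-k}\lesssim tm$. We obtain $\int F^2\dd\mu\lesssim m^2/t$, and Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Analysis}
We first show that if the $w$-pairs do not concentrate in a few tiles, then there are many $\delta$-pairs.

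\begin{lemma}\label{lem:tile}
Let $X$ be a nonempty set of $w$-pairs. Suppose that every tile of height $w$ covers at most $2\delta^{3/2+6\gamma}|X|$ of them. Then:
\begin{enumerate}
\item[(a)] some line occurring in $X$ has $K_\ell\ge\delta^{-3\gamma}w/\delta$;
\item[(b)] there is a tile $R$ such that the set $X_R$ of pairs of $X$ that it covers is nonempty, and $R$ covers $\gtrsim\Lambda^{-2}(\delta/w)|X_R|$ $\delta$-pairs whose lines occur in $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Rescaling.} Among tiles of height $r\ge w$, choose $R$ to maximize $|X_R|/r^\alpha$. Comparison with tiles of height $1$ gives $|X_R|\gtrsim r^\alpha|X|$. Let $I=[x_0,x_1)$ be the interval of $R$, and let $\ell_0$ be the line with $\ell_0(x_i)=k_ir$. Apply the map
\[
(x,y)\mapsto\big((x-x_0)/|I|,\ (y-\ell_0(x))/r\big).
\]
It divides $d$ by $r$. The lines of $R$ now map $[0,1]$ into $[0,1]$, so their slopes lie in $[-1,1]$. Put
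\[
\rho=w/r,\qquad \sigma=\delta/r,\qquad m=\delta^{5\gamma}\sigma^{3/2}.
\]
In the new coordinates, associate to each $((x,y),\ell)\in X_R$ the triple $(x,\ell(x),\text{slope of }\ell)$.

\emph{Non-concentration.} Consider the pairs whose triples lie in a $(u,v)$-box with $uv\ge\rho$. Round $u$ and $uv$ down to powers of two $u_0$ and $h$, so that $\rho\le h\le u_0$. The $x$-coordinates of these pairs lie in $O(1)$ dyadic intervals of length $u_0$. On the relevant interval, each of their lines is within $2uv$ of the central line of the box. In the original coordinates, the pairs are therefore covered by $O(1)$ tiles of length $u_0|I|$ and height $hr\ge w$. By maximality,
\begin{equation}\label{eq:frostman}
\text{the box contains the triples of }O\big((uv)^\alpha|X_R|\big)\text{ pairs.}
\end{equation}
If $uv=\rho$, these tiles have height $w$. The hypothesis then gives the bound $O(\delta^{3/2+6\gamma}r^{-\alpha}|X_R|)=O(m|X_R|)$.

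Taking $(u,v)=(\rho,1)$, we see that any square of side $\rho$ contains the points of $O(m|X_R|)$ pairs. Taking $(u,v)=(1,\rho)$, we see the same for lines in the plane of coefficients. All lines of $R$ lie in $O(\rho^{-2})$ such squares, so $\rho^2\lesssim m$. Consequently,
\begin{equation}\label{eq:scales}
\rho\lesssim\delta^{5\gamma/2}\qquad\text{and}\qquad\sigma^{-1/2}\gtrsim(\rho/\sigma)^2\ge w/\delta .
\end{equation}

\emph{Incidences at scale $\rho$.} View $X_R$ as a bipartite graph. Choose $D_1,D_2$ so that the set $X'$ of pairs with point degree in $[D_1,2D_1)$ and line degree in $[D_2,2D_2)$ has size $\gtrsim\Lambda^{-2}|X_R|$. Let $P'$ and $\cL'$ be the points and lines occurring in $X'$. Let $\mu$ give mass $D_1/|X_R|$ to each point of $P'$, and let $\nu$ give mass $D_2/|X_R|$ to each line of $\cL'$. Both measures have total mass at most $1$ and give mass $O(m)$ to squares of side $8\rho$.

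By \eqref{eq:frostman} and \eqref{eq:scales}, Lemma~\ref{lem:measure} applies to the triple of a uniformly random pair of $X'$. The point of this pair is within $\rho$ vertically of the point of its triple. The distributions of its point and its line are at most $O(\Lambda^2)\mu$ and $O(\Lambda^2)\nu$. Since $\rho\ge\delta$, we conclude that
\[
(\mu\times\nu)\{|d|\le6\rho\}\gtrsim\Lambda^{-4}\delta^\gamma\rho .
\]

\emph{Incidences at scale $\sigma$.} Fix a smooth $\phi:\R\to[0,1]$ that equals $1$ on $[-3/4,3/4]$ and is supported in $[-1,1]$. Let $B(t)=t^{-1}\iint\phi(d/t)\dd\mu\dd\nu$. We have shown that $B(8\rho)\gtrsim\Lambda^{-4}\delta^\gamma$.

Lemma~\ref{lem:highlow}, with $\psi(\xi)=2\phi(2\xi)-\phi(\xi)$, gives $|B(t/2)-B(t)|\lesssim mt^{-3/2}$ for $t\le8\rho$. Summing over powers of two, we get $|B(\sigma)-B(8\rho)|\lesssim m\sigma^{-3/2}=\delta^{5\gamma}$. Hence
\[
B(\sigma)\ge B(8\rho)/2\gtrsim\Lambda^{-4}\delta^\gamma .
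\]
Both measures are uniform, so the first inequality shows that $P'\times\cL'$ contains at least $\frac{\sigma}{16\rho}|X'|$ $\delta$-pairs. All of them are covered by $R$, which proves (b).

By the second inequality, some $\ell\in\cL'$ has $\mu$-mass $\gtrsim\sigma\Lambda^{-4}\delta^\gamma$ within vertical distance $\sigma$. Each point has mass $O(m)$, so $K_\ell\gtrsim\Lambda^{-4}\delta^{-4\gamma}\sigma^{-1/2}$. Together with \eqref{eq:scales}, this proves (a).
\end{proof}

Playing the two conclusions against each other yields the main structural statement.

\begin{lemma}\label{lem:cover}
For each $w$ there is a family $\cR_w$ of $O(\Lambda^2\delta^{-3/2-6\gamma})$ tiles of height $w$ such that every $\ell\in\cL$ belongs to at most $\delta^{2\gamma}K_\ell^2$ uncovered $w$-pairs.
\end{lemma}
\begin{proof}
Divide the lines into $O(\Lambda)$ groups: those with $K_\ell=0$, and those with $K\le K_\ell<2K$ for each power of two $K$. We treat each group separately.

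Let $X$ be the set of uncovered $w$-pairs whose line is in the group and still violates the conclusion. While $X$ is nonempty and some tile of height $w$ covers more than $\delta^{3/2+6\gamma}|X|$ of its pairs, add that tile and update $X$. Initially $|X|=O(\delta^{-4})$, so this stops after $O(\Lambda\delta^{-3/2-6\gamma})$ steps. We claim that $X$ is then empty.

Suppose not. Lemma~\ref{lem:tile}(a) rules out the group with $K_\ell=0$, and for the other groups it gives
\begin{equation}\label{eq:K}
2K\ge\delta^{-3\gamma}w/\delta .
\end{equation}
Next apply Lemma~\ref{lem:tile}(b) repeatedly, each time deleting $X_R$, for as long as at least half of $X$ remains. The hypothesis of that lemma holds throughout. The tiles obtained are distinct, so each $\delta$-pair is counted $O(\Lambda^2)$ times. If $k$ lines occur in $X$, then
\[
2Kk\ \gtrsim\ \Lambda^{-4}(\delta/w)|X|\ \ge\ \Lambda^{-4}(\delta/w)\,\delta^{2\gamma}K^2k .
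\]
Thus $K\lesssim\Lambda^4\delta^{-2\gamma}w/\delta$, which contradicts \eqref{eq:K} for small $\delta$.
\end{proof}

Fix a smooth nondecreasing function $\Phi$ that equals $0$ on $(-\infty,-1]$, equals $1/2$ on $[-1/2,1/2]$, and equals $1$ on $[1,\infty)$. Define the smoothed halfplane $h_\ell\in\R^P$ by $h_\ell(p)=\Phi(d(p,\ell)/(2\delta))$.

\begin{lemma}\label{lem:space}
There is a subspace $V\subseteq\R^P$ of dimension $O(\Lambda^3\delta^{-3/2-8\gamma})$ such that, for every $\ell\in\cL$, the Euclidean distance from $h_\ell$ to $V$ is at most $\Lambda(\delta^\gamma K_\ell+\delta^2)$.
\end{lemma}
\begin{proof}
The function $\Psi(\xi)=\Phi(2\xi)-\Phi(\xi)$ is supported in $[-1,1]$ and is at most $1$ in absolute value. Writing $d=d(p,\ell)$, we have $|d|\le3$ and
\[
h_\ell(p)=\Phi(d)+\sum_{w=4\delta,8\delta,\dots,1}\Psi(d/w).
\]
By Jackson's theorem for smooth functions, $\Phi$ and $\Psi$ are within $\delta^3$ on $[-3,3]$ of polynomials of degree at most $\delta^{-\gamma}$.

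For $R\in\cR_w$, let $S_R$ be the set of points in the $w$-pairs that $R$ covers. Let $V$ be spanned by the polynomials in $(x,y)$ of degree at most $\delta^{-\gamma}$, and by their products with the indicators of the sets $S_R$, over all $w$. The dimension bound follows from Lemma~\ref{lem:cover}. Since $|P|\le\delta^{-2}$, the term $\Phi(d)$ is within distance $\delta^2$ of $V$.

Fix $\ell$ and $w$. Among the tiles of $\cR_w$ that have $\ell$ as a line, keep those with maximal intervals. These intervals are disjoint. Over the interval of such a tile $R$, the vector $\Psi(d/w)$ vanishes outside $S_R$, and $|d|\le2w$ on $S_R$. This part of the vector is therefore entrywise within $\delta^3$ of an element of $V$ supported on $S_R$.

Outside these intervals, $\Psi(d/w)$ is nonzero only at uncovered $w$-pairs, of which there are at most $\delta^{2\gamma}K_\ell^2$. So $\Psi(d/w)$ is within distance $\delta^\gamma K_\ell+\delta^2$ of $V$. Summing the $\Lambda$ terms proves the lemma.
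\end{proof}

\begin{lemma}\label{lem:halve}
If $|P|\ge\delta^{-3/2-9\gamma}$, there is $\chi\in\{-1,0,1\}^P$, with at least $|P|/8$ entries equal to $-1$, such that the multiset $P'$ with multiplicities $1+\chi$ is $6\delta$-close to $P$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $V$, and put $e_\ell=h_\ell-\Pi h_\ell$. By Hoeffding's inequality and a union bound, at least half of the vectors $\xi\in\{-1,1\}^P$ satisfy $|\langle e_\ell,\xi\rangle|\lesssim\sqrt\Lambda\,\|e_\ell\|$ for all $\ell\in\cL$.

The projections $\Pi\xi$ lie in a ball of radius $1/\delta$. Partition it into $2^{O(\Lambda\dim V)}\le2^{|P|/20}$ cells of diameter at most $\delta^2$. Some cell contains the projections of more than $2^{0.9|P|}$ of the vectors above. A Hamming ball of radius $|P|/4$ has at most $2^{0.82|P|}$ elements. So two of these vectors, $\xi$ and $\xi'$, differ in more than $|P|/4$ coordinates. Put $\chi=(\xi-\xi')/2$, exchanging the two if necessary so that at least $|P|/8$ entries are $-1$. For every $\ell\in\cL$,
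\[
|\langle h_\ell,\chi\rangle|\le\delta^2\|h_\ell\|+O(\Lambda^{3/2})(\delta^\gamma K_\ell+\delta^2)\le\frac{K_\ell+1}2 .
\]
The vector $h_\ell$ equals $1/2$ at the $K_\ell$ points with $|d|\le\delta$. Hence
\begin{gather*}
N_P(\ell+2\delta)+K_\ell/2\le\langle h_\ell,\mathbf 1\rangle\le N_P(\ell-2\delta)-K_\ell/2,\\
N_{P'}(\ell+2\delta)\le\langle h_\ell,\mathbf 1+\chi\rangle\le N_{P'}(\ell-2\delta).
\end{gather*}
Since the counts are integers, it follows that
\[
N_{P'}(\ell+2\delta)\le N_P(\ell-2\delta)\qquad\text{and}\qquad N_P(\ell+2\delta)\le N_{P'}(\ell-2\delta).
\]
These inequalities extend to all intercepts in $\delta\mathbb Z$, because the counts for intercepts beyond $\pm2$ equal those at $\pm2$. Every line of slope in $[0,1]$ is within $\delta$ of one of these lines on $[0,1]$. Proposition~\ref{prop:close} now gives the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:plane}]
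Give each point multiplicity $1$. In each round, group the surviving points by multiplicity, and apply Lemma~\ref{lem:halve} to every group that is large enough. Multiplicities remain powers of two and their sum is preserved, so there are at most $2\Lambda+1$ groups.

While more than $2(2\Lambda+1)\delta^{-3/2-9\gamma}$ points survive, at least half of them lie in large groups, and the round removes at least a sixteenth of all the points. Each round adds $6\delta$ to the error. After $O(\Lambda)$ rounds, we have an $O(\Lambda\delta)$-close multiset supported on $O(\Lambda\delta^{-3/2-9\gamma})$ points.

To obtain the statement, which it suffices to prove for small $\gamma$, run this argument with $\gamma/10$ in place of $\gamma$. In place of $\delta$, use a power of two near $\delta/(C\log(1/\delta))$ for a large constant $C$. If $\delta$ is not small in terms of $\gamma$, the input itself is small enough.
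\end{proof}

\paragraph{Extensions.} Rounding to a grid and splitting the multiplicities into binary digits, as in Section~\ref{sec:upper}, extends Theorem~\ref{thm:plane} to any number $N\ge2$ of points. A constant number of reflected copies handles all slopes. So planar halfplane counting in the absolute error model of \cite{FM10} has a summary of $O_\gamma(\delta^{-3/2-\gamma}\log N)$ bits. We leave open whether this size can be achieved together with fast updates and queries.

\end{document}
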